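# Riemannian Metrics and Coordinate Transformations for Noncoercive Unconstrained Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $C^2$ function on a manifold without boundary is shown to have a positive definite second covariant derivative for some smooth, possibly incomplete, Riemannian metric if and only if all its critical points are nondegenerate local minima. Neither compactness nor coercivity is assumed. If the function is also bounded below, the second covariant derivative can be made to dominate the metric. For smooth functions whose critical set is a locally finite union of disjoint compact connected sets, the semidefinite problem is reduced to neighbourhoods of these sets. Finally, a $C^2$ function whose only critical point is a nondegenerate local minimum becomes strongly convex on the open unit ball, after a smooth change of coordinates, exactly when some descent flow leads every point to that minimum.

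**Key words.** Global optimization, geodesic convexity, noncoercive function, Riemannian metric, nonlinear coordinate transformation.

**Mathematics Subject Classifications (2020).** 90C26, 53C21, 52A41.

## 1. Introduction

We study the problem

$$\min f(x),\qquad x\in M, \tag{1.1}$$

where $M$ is a smooth $n$-manifold without boundary and $f\in C^2(M)$. The question is whether a Riemannian metric, or a coordinate transformation, can make $f$ convex.

Rapcsák and Csendes (1993, Theorem 5.1) state that a suitable metric exists on the interior of a compact geodesic convex set, provided that $f$ has exactly one critical point there, nondegenerate and of index zero. Their argument defines a metric in each chart of a cover, but does not show that these metrics agree on overlaps. The existence problem was taken up by Udrişte (1994), Vishnoi (2018) and Wang and Ye (2024, Problem 1.1).

Three kinds of answers are available.

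- Boumal, Criscitiello and Rebjock (2026) show that a smooth coercive function whose only critical point is a nondegenerate minimum is quadratic in suitable global coordinates; see also Grüne, Sontag and Wirth (1999). They also find a complete convexifying metric for smooth Polyak–Łojasiewicz functions on complete contractible manifolds. Sontag (2026) extends this to other gradient inequalities.
- Wang and Ye (2024, Propositions 3.2 and 3.4) need no growth condition. They obtain an affine connection, which need not come from a metric.
- Gromov (2014) remarks, as an obvious fact, that a smooth function without critical points has convex level hypersurfaces for some possibly incomplete metric. Up to strictness, this is Proposition 3.1 below, and the statement should be credited to him. We know of no published proof and give one, since rescaling the metric of the level sets is not enough (Example 2.2).

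This paper gives necessary and sufficient conditions which involve no growth assumption. Theorem 4.1 removes the compactness, the convexity of the domain and the uniqueness of the critical point from the theorem of Rapcsák and Csendes. For functions bounded below, it also makes the convexity uniform. Theorem 4.2 admits degenerate critical sets made of compact pieces, for smooth $f$. For such functions it is the Riemannian counterpart of Proposition 3.4 of Wang and Ye.

These two theorems concern the second covariant derivative. They do not assert that any two points are joined by a geodesic, which can be impossible (Example 2.1). When the only critical point is a nondegenerate minimum, Theorem 5.1 determines exactly when one can also have a unique geodesic between any two points. It shows that the metric can then be chosen to come from a single coordinate transformation onto a ball.

Section 2 contains the basic formula, and Section 3 deals with the noncritical points. The main results are proved in Sections 4 and 5.

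## 2. The Second Covariant Derivative and the Metric

Smooth means $C^\infty$. We write $D^2f$ for the second covariant derivative of $f$ with respect to a metric $G$, and $L$ for the Lie derivative. Inequalities between symmetric tensors are inequalities between quadratic forms. The function $f$ is convex along all geodesics if and only if $D^2f\ge0$. At a critical point, $D^2f$ does not depend on $G$.

We use the standard theorems on approximation in the strong topologies and on the extension of isotopies (Hirsch, 1976), and the existence of arbitrarily fine smooth triangulations (Whitehead, 1940).

DEFINITION 2.1. On an open set where $df\ne0$, a *pair* $(Y,h)$ consists of a vector field $Y$ with $Yf=1$ and a positive semidefinite symmetric tensor field $h$ whose kernel is spanned by $Y$. The pair is *expanding* if $L_Yh$ is positive definite on $\ker df$.

Away from the critical points, every metric can be written uniquely as

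$$G=z\,df^2+h, \tag{2.1}$$

where $z=|\operatorname{grad}f|^{-2}$, $Y=z\operatorname{grad}f$, and $(Y,h)$ is a pair. Conversely, a pair and a positive function $z$ define a metric.

LEMMA 2.1. *If $G$ is of class $C^1$ and $v=\alpha Y+w$ with $w\in\ker df$, then*

$$2z\,D^2f(v,v)=-(Yz)\alpha^2-2\alpha\,dz(w)+L_Yh(w,w). \tag{2.2}$$

*Proof.* We have $2D^2f=L_XG$ for $X=Y/z$. Since $Y$ lies in the kernel of $h$, it lies in the kernel of $L_Yh$, and $L_Xh=z^{-1}L_Yh$. Also $L_Xdf=-z^{-2}dz$. Hence
$$2zD^2f=(Yz)\,df^2-2\,df\,dz+L_Yh.$$
Evaluating on $v$ gives (2.2). □

EXAMPLE 2.1. The only critical point of the well-known polynomial $f=x^2+y^2(1+x)^3$ is a nondegenerate local minimum at the origin. However, $f(-2,3)=-5<f(0,0)$. Thus, on the open disc of radius 4, no metric with $D^2f\ge0$ has a geodesic from the origin to $(-2,3)$. The theorem of Rapcsák and Csendes must therefore be read as a statement about $D^2f$, as it is in their proof.

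EXAMPLE 2.2. Let $f=x^2-2y^2$ on $R^2\setminus\{0\}$, and let $Y$ be parallel to the Euclidean gradient. The function $x^2y$ is constant on orbits. So the flow carries the points of $\{f=-2\}$ near $(0,1)$ with $x>0$ to points of $\{f=1\}$ near $(1,0)$, by a map whose derivative tends to zero as $x\to0$. If $L_Yh\ge0$, this map could not decrease $h$-lengths. Hence no $h$ works for this $Y$, and the gradient lines themselves must be changed.

## 3. Functions without Critical Points

PROPOSITION 3.1. *A function $f\in C^2(M)$ without critical points has an expanding pair of class $C^1$. If $f$ is smooth, the pair can be chosen smooth.*

For $n=1$ there is nothing to prove. Let $n\ge2$, and assume until the last step that $f$ is smooth. Fix a smooth pair $(Y,h^0)$. Let $\varphi_s$ be the local flow of $Y$, and put $N_t=f^{-1}(t)$.

Near $N_t$ we use the *flow coordinates* $(y,s)\mapsto\varphi_s(y)$, $y\in N_t$. In these coordinates $Y=\partial_s$, the tensor $h$ of a pair $(Y,h)$ is a family of metrics $h_s$ on $N_t$, and $L_Yh=\partial_sh_s$.

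The pair $(Y,e^uh^0)$ is expanding if $Yu$ is large enough. By Example 2.2, a smooth $u$ with this property need not exist. We first construct one with jumps, and then remove the jumps by changing $Y$.

DEFINITION 3.1. For compact $K\subset M$, let $P_t(K)$ be the union of those components of $N_t\setminus K$ which are not relatively compact. A *$K$-ramp* is a function $u$ which vanishes near $K$, is smooth with $Yu\ge0$ off one level $N_t$, and near $N_t$ has the form

$$u=u_0+H(s)J(y). \tag{3.1}$$

Here $H$ is the Heaviside function, $u_0$ and $J$ are smooth, and $\operatorname{supp}J\subset P_t(K)$. The case $J=0$ is allowed. The function $Yu$ extends smoothly to $M$, and we say that $u$ *serves* $x$ if $Yu(x)>0$.

Let $B\subset N_c$ be compact and connected. Let $t\le\infty$ be the largest value such that $\varphi_r$ is defined on all of $B$ for $0\le r<t-c$. The union $T$ of these sets $\varphi_r(B)$ is the *forward tube* of $B$, and $t$ is its *exit level*. Backward tubes are defined by reversing the signs of $f$ and $Y$.

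LEMMA 3.1. *Let $K^+$ be a compact neighbourhood of $K$.*

*(i) If an orbit segment missing $K$ joins $x$ to a point of some $P_t(K)$, then a $K$-ramp serves $x$.*

*(ii) If the forward tube $T$ of $B$ misses $K^+$ and has a finite exit level $t$, then $\overline T\cap N_t\subset P_t(K)$.*

*(iii) If $T$ misses $K^+$, then every point $\varphi_r(y)$ with $y\in\operatorname{int}B$ and $0<r<t-c$ is served by a $K$-ramp.*

*Statements (ii) and (iii) also hold for backward tubes.*

*Proof.* (i) Enclose the segment in the interior of a compact flow box which misses $K$ and is based on a small disc in $P_t(K)$. On this box put $u=\chi(y)(\beta(s)-H(s))$, and put $u=0$ elsewhere. Here $\chi\ge0$ is a bump function on the disc, and $\beta$ increases from 0 near the bottom of the box to 1 near its top, with $\chi\beta'>0$ at $x$.

(ii) Suppose that a point of $\overline T\cap N_t$ lies in a relatively compact component $V$ of $N_t\setminus K$. The frontier $\partial V$ in $N_t$ lies in $K$. For small $\eta>0$, the flow is defined on $\overline V$ for $|r|\le\eta$ and keeps $\partial V$ in $K^+$.

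For some $r\in(0,\eta]$, the connected set $T\cap N_{t-r}$ meets $\varphi_{-r}(V)$. It misses the frontier $\varphi_{-r}(\partial V)$, so it is contained in $\varphi_{-r}(V)$. Then all orbits from $B$ reach the level $t+\eta$, a contradiction.

(iii) Put $u(\varphi_r(y))=\chi(y)\beta(r)$ on $T$, and $u=0$ elsewhere. Here $\chi\ge0$ is supported in $\operatorname{int}B$, and $\beta$ is nondecreasing, zero near $0$ and constant near $t-c$. Choose them with $\chi\beta'>0$ at the given point.

Since $T$ is closed in $\{f<t\}$, the function $u$ is smooth there. If $t<\infty$, then $u$ is independent of $s$ just below $N_t$. Thus it has the form (3.1), with $\operatorname{supp}J\subset\overline T\cap N_t$, and (ii) applies. For backward tubes, reverse the sign of $u$ as well. □

LEMMA 3.2. *For every compact $K$, all points outside some compact set are served by $K$-ramps.*

*Proof.* Let $K^+$ be a compact neighbourhood of $K$, and let $I$ be a compact interval containing $f(K^+)$. Points with $f(x)\notin I$ are served by nondecreasing smooth functions of $f$.

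Choose $\delta>0$ such that the flow is defined on $K^+$ for $|r|\le\delta$. Finitely many intervals $(c,c+\delta)$ cover $I$, so it suffices to treat one slab $c<f<c+\delta$.

Flowing $K^+\cap\{c\le f\le c+\delta\}$ back to $N_c$ gives a compact set. Enclose it in the interior of a compact submanifold with boundary $Q\subset N_c$, of codimension zero, on which the flow is defined for $0\le r\le\delta$. Let $\widehat Q$ be the resulting compact flow box, and let $x\notin\widehat Q$ be a point of the slab.

1. Suppose that the backward orbit of $x$ does not reach $N_c$. Take a small disc, disjoint from $\widehat Q$, in a level just above $x$ and centred on the orbit of $x$. Its backward tube contains $x$ and stays in the slab. It therefore misses $\widehat Q$ and $K^+$, and Lemma 3.1(iii) applies.

2. Otherwise the orbit meets $N_c$ at an interior point of a component $B$ of $N_c\setminus\operatorname{int}Q$. Orbits from $B$ miss $K^+$ between the levels $c$ and $c+\delta$. If $B$ is not compact, then $B\subset P_c(K)$, and Lemma 3.1(i) applies.

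3. Suppose that $B$ is compact and that its forward tube $T$, with exit level $t$, misses $K^+$. If $f(x)<t$, use Lemma 3.1(iii). If $f(x)\ge t$, the orbit crosses $N_t$ in $\overline T$, and we use parts (ii) and (i).

4. Suppose finally that $B$ is compact and that $T$ meets $K^+$. Then $t>c+\delta$, so $x$ lies in the compact set $\bigcup_{0\le r\le\delta}\varphi_r(B)$. It remains to show that there are only finitely many such $B$.

Only finitely many components meet $\partial Q$. For any other compact component $B$, the sets $\varphi_r(B)$ are open and closed in their levels. Cover $K^+\cap\{f\ge c+\delta\}$ by finitely many flow boxes whose bottoms are discs in levels above $c$. If the tube of such a $B$ meets a box, it contains a whole slice of the box, and hence its bottom. Different tubes are disjoint, so each box accounts for at most one $B$. □

The next lemma uses the corrugations of Nash (1954) and Kuiper (1955).

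LEMMA 3.3. *Let $a,b$ be metrics on an $m$-manifold $U$, and let $S\cong R^k$, $k<m$, be a closed submanifold. Suppose that $b>a$ at all points of $S$ outside a compact set. Then a compactly supported isotopy leads from the identity to a diffeomorphism $\Psi$ with $\Psi^*b>a$ at all points of $S$.*

*Proof.* 1. We first obtain the inequality on $TS$; for $k=0$ this step is empty. Let $x_1,\dots,x_k$ be coordinates on $S$. Choose a compact $C\subset S$ such that $b>a$ on $S\setminus\operatorname{int}C$. Take compactly supported functions $\rho,\sigma:S\to[0,1]$ with $\rho=1$ on $C$ and $\sigma=1$ on $\operatorname{supp}\rho$.

Fix $i$. Let $\nu$ be a $b$-unit normal field along $S$. Let $V$ be the tangent field which is $b$-orthogonal to $\ker dx_i$ and has $dx_i(V)=1$. Choose a smooth $2\pi$-periodic function $\gamma$ with $\gamma'>-1$, such that $\gamma'$ is large and positive near the zeros of the cosine. In the tubular neighbourhood given by the normal exponential map of $b$, define

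$$e(x)=\Big(x+\frac{\rho(x)\gamma(\omega x_i)}{\omega}V(x),\ \frac{A\sigma(x)\sin(\omega x_i)}{\omega}\,\nu\Big).$$

For large $\omega$, the first component has Jacobian determinant $1+\rho\gamma'+O(1/\omega)>0$ and is the identity outside a compact set. It is therefore a diffeomorphism of $R^k$, and $e$ is an embedding. Multiplying $\gamma$ and $A$ by a parameter in $[0,1]$ gives an isotopy from the inclusion to $e$. This extends to a compactly supported isotopy of $U$.

Differentiation gives

$$e^*b=b|_{TS}+q\,dx_i^2+O(1/\omega),\qquad q=\big((1+\rho\gamma')^2-1\big)|V|_b^2+A^2\sigma^2\cos^2(\omega x_i),$$

with the error supported in $\operatorname{supp}\sigma$. By choosing first $\gamma$ and then $A$, we make $q\ge0$ everywhere and $q$ as large as we wish on $C$. Indeed, on $\operatorname{supp}\rho$ the first term does this near the zeros of the cosine, and the second term does it elsewhere. Finally choose $\omega$ so that the error is as small as we wish.

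Do this for $i=1,\dots,k$, replacing $b$ by its pullback each time. Then $b>a$ on $TS$. The full inequality still holds at the points of $S$ outside a compact set $C'$.

2. Multiply the radial field of the $b$-normal tubular neighbourhood by a compactly supported cutoff $\rho_1\ge0$ which equals 1 on $C'$. The time-$\Lambda$ map of this field fixes $S$ and multiplies normal vectors by $e^{\Lambda\rho_1}$. It does not decrease $b$ at points of $S$. For large $\Lambda$, it gives the full inequality on $C'$. □

DEFINITION 3.2. Let $P$ be open in a manifold $N$. A map $\iota:N\to N$ is *admissible* for $P$ if there is a smooth path of diffeomorphisms $\Phi_\tau$, $\tau\ge0$, starting at the identity, with the following properties. For bounded $\tau$, the supports lie in a compact subset of $P$. On each compact subset of $N$, we have $\Phi_\tau=\iota$ for large $\tau$.

Admissible maps are local diffeomorphisms, and compositions of admissible maps are admissible. The second step of the next proof is the familiar device of pushing a defect to infinity on an open manifold (Gromov, 1986).

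LEMMA 3.4. *Let $N=N_t$ and $P=P_t(K)$. Let $Z\subset O\subset P$, with $Z$ closed and $O$ open in $N$. Let $a,b$ be metrics on $N$ with $b\ge a$ off $Z$ and $b>a$ on $O\setminus Z$. Then there are maps $\iota_-,\iota_+$, admissible for $P$, such that $\iota_+^*b\ge\iota_-^*a$ on $N$.*

*Proof.* Put $m=n-1$.

1. Triangulate $N$ so finely that every closed simplex meeting $Z$ lies in $O$. Call these simplices marked, and let $W$ be the union of their relative interiors. An unmarked face of a marked simplex lies in $O\setminus Z$ and misses $W$.

For $k=0,\dots,m-1$ in turn, apply Lemma 3.3 to the interior of each marked $k$-simplex, and replace $b$ by its pullback. For $U$ take the open star of the barycentre in the barycentric subdivision. For fixed $k$, these stars are disjoint, locally finite, contained in $W$, and disjoint from the $(k-1)$-skeleton. By induction $b>a$ on the boundary of the simplex, so the lemma applies.

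We obtain an admissible $\Psi$ such that $\Psi^*b\ge a$ outside a set $D\subset P$. This set is a locally finite union of disjoint smooth closed balls, one inside each marked $m$-simplex.

2. It suffices to find an admissible $\iota$ whose image misses $D$, for then we can take $\iota_-=\iota$ and $\iota_+=\Psi\circ\iota$. Let $K=K_0\subset K_1\subset\cdots$ be a compact exhaustion of $M$, and put $P_i=P_t(K_i)$.

The set $P_i\setminus P_{i+1}$ is relatively compact. To see this, enclose $K_{i+1}\cap N$ in the interior of a compact submanifold $Q\subset N$ of codimension zero. A point of $P_i\setminus(P_{i+1}\cup Q)$ lies in a compact component of $N\setminus\operatorname{int}Q$. This component meets $\partial Q$, since $P_i$ misses the compact components of $N$. There are only finitely many such components. It also follows that each component of $P_i$ contains a component of $P_{i+1}$.

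Let $D_i\subset P_i$ be a union of disjoint smooth closed balls, locally finite in $N$. All but finitely many of them lie in $P_{i+1}$. An isotopy with compact support in $P_i$ moves $D_i$ into $P_{i+1}$:

- If $m\ge2$, shrink each remaining ball and slide it along a path avoiding the other balls.
- If $m=1$, each component of $P_i$ is an interval. Push the balls towards its end or ends at infinity.

Call the resulting diffeomorphism $\Theta_i$. Starting with $D_0=D$, put $D_{i+1}=\Theta_i(D_i)$.

On $K_{i+1}\cap N$, the map $\Theta_0^{-1}\circ\cdots\circ\Theta_i^{-1}$ takes no value in $D$, and it is not changed by the later isotopies. The limit of these maps is the required $\iota$. □

*Proof of Proposition 3.1.* 1. *A solution with jumps.* Choose a continuous function $\psi$ with $L_Yh^0+\psi h^0\ge0$. By Lemma 3.2, there is a compact exhaustion $(K_j)_{j\ge1}$, with $K_j\subset\operatorname{int}K_{j+1}$, such that $K_j$-ramps serve all points outside $\operatorname{int}K_{j+1}$.

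Finitely many $K_j$-ramps serve the compact set $K_{j+2}\setminus\operatorname{int}K_{j+1}$. Add large multiples of these, for all $j$, and a large multiple of $f$ to take care of $K_2$. The sum $u$ is locally finite and satisfies $Yu>\psi$.

For each level $t$ at which a summand jumps, let $j(t)$ be the least index of such a summand, and put $P^t=P_t(K_{j(t)})$. The closed sets $\overline{P^t}$ are disjoint and locally finite. Near $N_t$, formula (3.1) holds for $u$, with $Z^t=\operatorname{supp}J\subset P^t$.

Choose positive continuous functions $\delta_t$ on $N_t$ so small that the flow is defined for $|s|\le\delta_t(y)$, and that the collars

$$C^t=\{(y,s):y\in\overline{P^t},\ |s|\le\delta_t(y)\}$$

are closed, disjoint and locally finite. All further changes take place inside the collars. We therefore treat one collar and drop the index $t$.

2. *Reversing the jump.* Choose a smooth $\eta\ge0$, supported in $\{y\in P,\ |s|<\delta(y)\}$, with $\eta>0$ on $Z$ and $|Y\eta|<Yu-\psi$. A locally finite sum of small bump functions will do. Put

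$$h^-=e^{u_0}h^0,\qquad h^+=e^{u_0+J+\eta}h^0.$$

Both tensors are smooth and satisfy $\partial_sh^\pm_s>0$ near $C\cup N$. We use $h^-$ for $s<0$ and $h^+$ for $s>0$.

Apply Lemma 3.4 with $a=h^-_0$, $b=h^+_0$ and $O=\{y:\eta(y,0)>0\}$. Let $\Phi^\pm_\tau$ be the paths belonging to $\iota_\pm$. Choose a smooth function $\tau(r)$, $r>0$, which vanishes for large $r$ and tends to infinity as $r\to0$. Let it grow so slowly that $\Phi^\pm_{\tau(r)}$ is supported in $\{\delta>r\}$. The maps

$$(y,s)\mapsto(\Phi^\pm_{\tau(|s|)}(y),s),\qquad \pm s>0,$$

extend by the identity to diffeomorphisms of the two sides of $N$. They preserve $f$ and are supported in $C$. Pull back the two pairs by them; the pairs remain expanding.

Near each point of $N$, these maps are $(y,s)\mapsto(\iota_\pm(y),s)$. Hence the new vector field equals $\partial_s$ near $N$ and is smooth. The new tensor is $k^\pm_s=\iota_\pm^*h^\pm_s$ on the two sides, where

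$$\partial_sk^\pm_s>0,\qquad k^+_0\ge k^-_0.$$

3. *Smoothing.* Over a relatively compact open subset of $N$, and for $|s|\le\varepsilon$ with $\varepsilon$ small, there are constants $c_1,c_2>0$ such that

$$\partial_sk_s^\pm\ge c_1a,\qquad k^+_s-k^-_s\ge-c_2|s|\,a.$$

Choose a smooth nondecreasing $\chi$, equal to 0 near $-\varepsilon$ and to 1 near $\varepsilon$, with $|s|\chi'(s)<c_1/c_2$. This is possible because $1/|s|$ is not integrable at zero. Then $(1-\chi)k^-_s+\chi k^+_s$ has a positive $s$-derivative.

Combine these local solutions by a partition of unity in $y$, which preserves this property. Nothing changes for $y\notin P$, because $k^+=k^-$ there. If each $\varepsilon$ is smaller than $\delta$ on its open set, all changes stay in $C$. This proves the smooth case.

4. *The $C^2$ case.* Take a smooth complete vector field $X$ with $Xf>0$, and let $\phi_s$ be its flow. Let $\tilde f$ be smooth and close to $f$ in the strong $C^1$ topology. By the implicit function theorem, the equation $f(\phi_{s(x)}(x))=\tilde f(x)$ defines a $C^2$ function $s$ which is small in that topology.

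Thus $x\mapsto\phi_{s(x)}(x)$ is a $C^2$ diffeomorphism. It carries a smooth expanding pair of $\tilde f$ to a $C^1$ expanding pair of $f$. □

## 4. Improvement of the Structure

We now admit critical points.

THEOREM 4.1. *Let $M$ be a smooth manifold without boundary and let $f\in C^2(M)$. There is a smooth Riemannian metric $G$ with $D^2f>0$ on $M$ if and only if every critical point of $f$ is nondegenerate and of index zero. If, in addition, $f$ is bounded below, then $G$ can be chosen so that $D^2f\ge G$.*

THEOREM 4.2. *Let $f$ be smooth, and let its critical set be a locally finite union of disjoint compact connected sets. There is a smooth Riemannian metric with $D^2f\ge0$ on $M$ if and only if each of these sets has a neighbourhood carrying such a metric.*

*Proof of both theorems.* Necessity is immediate. For sufficiency, call the critical points in Theorem 4.1, and the compact sets in Theorem 4.2, the *pieces*.

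Each piece $C$ has a neighbourhood $U$ with a smooth metric $G_1$ for which $D^2f\ge0$. In Theorem 4.1 we take the Euclidean metric of a small chart, so that $D^2f>0$. We take the neighbourhoods disjoint and locally finite.

1. *A neighbourhood of a piece.* By convexity, each point of $C$ minimizes $f$ on a small convex ball. Hence $f$ is locally constant on $C$, and so has a constant value $c$ there. After shrinking $U$, we have $f>c$ on $U\setminus C$, and

$$B=\{x\in U:f(x)\le c+6\varepsilon\}$$

is compact for small $\varepsilon>0$.

2. *Matching the pairs.* Proposition 3.1 gives an expanding pair $(Y,h)$ on the complement of the critical set. On $B\setminus C$, replace it by the pair of the metric

$$(1-\kappa(f))G_1+\kappa(f)(df^2+h).$$

Here $\kappa$ is a smooth cutoff which is 0 up to $c+3\varepsilon$ and 1 from $c+4\varepsilon$ on. Then multiply the tensor of the new pair by $e^{\theta(f)}$, where $\theta$ is smooth and nondecreasing. We let $\theta$ equal a constant $-\log\lambda$ up to $c+2\varepsilon$, and 0 from $c+5\varepsilon$ on.

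We have $L_Y(e^{\theta(f)}h)=e^{\theta(f)}(L_Yh+\theta'(f)h)$. So a large $\theta'$ on $[c+3\varepsilon,c+4\varepsilon]$ makes the pair expanding on the corresponding compact part of $B$. By (2.2), the resulting pair, again denoted by $(Y,h)$, satisfies $L_Yh\ge0$ everywhere. It is expanding in the case of Theorem 4.1.

On $B\cap\{c<f\le c+2\varepsilon\}$, this is the pair of $G_1/\lambda$. Replace $G_1$ by $G_1/\lambda$, which has the same connection. In this region we then have $G_1=z_1df^2+h$, and $z_1\to\infty$ at $C$.

3. *The coefficient of $df^2$.* Choose $Z_0$ larger than $|\operatorname{grad}_{G_1}f|^{-2}$ on $B\cap\{f\ge c+\varepsilon\}$. Let $\xi$ be a smooth convex function on $[0,\infty)$ which vanishes on $[0,Z_0]$ and equals $r-r_0$ for large $r$. Thus $0\le\xi'\le1$. Let $\zeta$ be smooth and positive with $\zeta'<0$.

Define $G=z\,df^2+h$, where $z=\zeta(f)+\xi(z_1)$ on each $B\setminus C$, and $z=\zeta(f)$ elsewhere. Near $C$,

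$$G=G_1+(\zeta(f)-r_0)\,df^2.$$

Hence $G$ extends to a $C^1$ metric on $M$, which is smooth if $f$ is smooth.

Let $Q$ and $Q_1$ be the right-hand sides of (2.2) for $G$ and $G_1$. On $B\cap\{c<f\le c+2\varepsilon\}$,

$$Q=-\zeta'(f)\alpha^2+\xi'(z_1)Q_1+(1-\xi'(z_1))L_Yh(w,w). \tag{4.1}$$

At the other noncritical points, $Q=-\zeta'(f)\alpha^2+L_Yh(w,w)$. Thus $Q\ge0$, and $Q$ is positive definite in the case of Theorem 4.1. At the critical points, $D^2f$ is the same as for $G_1$. This proves Theorem 4.2, and it gives a $C^1$ metric with $D^2f>0$ in Theorem 4.1.

4. *The uniform bound.* Suppose in Theorem 4.1 that $f$ is bounded below, say $f\ge0$. We make the above choices as follows.

- Multiply the initial $h$ by $e^{4f}$, so that $L_Yh\ge4h$.
- Shrink $U$ so that $D^2f\ge\mu G_1$ and $\mu z_1\ge2$ for some $\mu>0$. By (2.2), the pair of $G_1$ then also satisfies $L_Yh\ge4h$.
- Take $\theta'$ so large that the matched pair satisfies this inequality everywhere.
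- Take $\lambda$ so large that $\mu\ge2$ after rescaling. Rescaling multiplies $\mu$ by $\lambda$ and leaves $\mu z_1$ unchanged.
- Take $\zeta(t)=1/(1+4t)$, so that $\zeta(f)\le1$ and $-\zeta'=4\zeta^2$.

In the region of (4.1), we now have

$$Q_1\ge2\mu z_1\big(z_1\alpha^2+h(w,w)\big)\ge4z_1^2\alpha^2+2(z_1+1)h(w,w).$$

In particular, $L_Yh\ge2(z_1+1)h$ there. Convexity gives $\xi(r)\le r\xi'(r)\le r$, and so $\xi(r)^2\le r^2\xi'(r)$. Therefore

$$Q\ge4(\zeta^2+\xi^2)\alpha^2+2(\xi+1)h(w,w)\ge2z\big(z\alpha^2+h(w,w)\big).$$

The same holds at the other noncritical points, with $\xi=0$. By (2.2) and continuity, $D^2f\ge G$ on $M$.

5. *Smoothness.* The tensor $D^2f$ depends continuously on the 1-jet of $G$. Hence the conditions $D^2f>0$ and $D^2f>G/2$ are open in the strong $C^1$ topology. Approximate $G$ by a smooth metric, and in the second case divide it by 2. □

## 5. Global Coordinate Transformations

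By Example 2.1, conditions at the critical point cannot ensure that $f$ becomes convex on a convex domain. A global condition is needed, and we show that a descent flow is enough.

The idea is to encode the limits of $f$ along the orbits as the boundary values of a convex function. The following lemma does this by a variant of the smoothed maximum used in convex approximation (e.g. Azagra, 2012). Let $\mathbb B$ be the open unit ball of $R^n$.

LEMMA 5.1. *Let $0<\beta_1<\beta_2<\cdots$ be continuous functions on $\partial\mathbb B$, with limit $\beta\le\infty$. There is a smooth convex function $E\ge0$ on $\mathbb B$, vanishing near the origin, such that*

$$\lim_{r\to1}E(r\vartheta)=\beta(\vartheta)\qquad\text{for every }\vartheta\in\partial\mathbb B.$$

*Proof.* For $j\ge2$ and $\vartheta_0\in\partial\mathbb B$, consider the affine function

$$\ell(x)=\beta_j(\vartheta_0)-k(1-\langle x,\vartheta_0\rangle).$$

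For large $k$, we have $\ell<\beta_{j+1}$ on $\partial\mathbb B$, and $\ell\le-2$ for $|x|\le j/(j+1)$. By compactness, the maximum of finitely many of these functions exceeds $\beta_{j-1}$ on $\partial\mathbb B$.

List the chosen functions, for all $j$, as $\ell_1,\ell_2,\dots$, and put $\ell_0=0$. Choose $\eta_i\in(0,1]$ with $\ell_i+\eta_i\le\beta$ on $\partial\mathbb B$. Let $\chi$ be smooth and convex, with $\chi=0$ on $(-\infty,-1]$, $\chi'>0$ on $(-1,\infty)$ and $\chi(0)=1$. The sum

$$\Sigma(x,y)=\sum_{i\ge0}\chi\Big(\frac{\ell_i(x)-y}{\eta_i}\Big)$$

is locally finite, smooth and convex on $\mathbb B\times(-1,\infty)$. It is at least 1 for $y=0$, it vanishes for large $y$, and $\partial_y\Sigma<0$ wherever $\Sigma>0$.

Thus $\Sigma(x,E(x))=1$ defines a smooth function $E\ge0$. Its epigraph $\{\Sigma\le1\}$ is convex, and $E=0$ for $|x|\le1/2$.

At $y=E(x)$, each term of the sum is at most 1 and some term is positive. Hence

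$$\sup_i\ell_i\le E\le\sup_i(\ell_i+\eta_i).$$

The left inequality gives $\liminf_{r\to1}E(r\vartheta)\ge\beta(\vartheta)$. Each function $\ell_i(r\vartheta)+\eta_i$ is affine in $r$ and is at most $\beta(\vartheta)$ at $r=0$ and at $r=1$. So the right inequality gives $E(r\vartheta)\le\beta(\vartheta)$. □

THEOREM 5.1. *Let $f\in C^2(M)$ have exactly one critical point $p$, nondegenerate and of index zero. The following are equivalent.*

*(a) There is a $C^1$ vector field $X$ on $M\setminus\{p\}$ with $Xf>0$, such that every maximal forward orbit of $-X$ converges to $p$.*

*(b) There are a smooth diffeomorphism $\Phi:\mathbb B\to M$ and a constant $\mu>0$ such that the ordinary Hessian matrix of $f\circ\Phi$ is at least $\mu I$ on $\mathbb B$.*

*(c) There is a smooth metric with $D^2f\ge0$ in which any two points of $M$ are joined by exactly one geodesic $[0,1]\to M$.*

*Proof.* For (b)⇒(c), transport the Euclidean metric by $\Phi$.

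Assume (c). Then $\exp_p$ is a bijection from its open star-shaped domain onto $M$. A Riemannian exponential map is not injective in any neighbourhood of a point where its differential is singular (Morse and Littauer, 1932; Warner, 1965). This fact involves only a neighbourhood of one geodesic segment, so completeness is not needed. Hence $\exp_p$ is a diffeomorphism.

Let $X$ be the image of the radial field under $\exp_p$. Along each geodesic from $p$, the function $f$ is convex, with zero first derivative and positive second derivative at $p$. Thus $Xf>0$, and (a) holds.

It remains to prove (a)⇒(b). Let $f(p)=0$.

1. *Straightening the flow.* Take a chart centred at $p$ in which the Hessian matrix of $f$ is positive definite. Let $B$ be a small compact sublevel set of $f$ in this chart. Multiply $X$ by a positive function to make it complete on $M\setminus\{p\}$.

Every orbit of $X$ starts in $B$, leaves $B$, and crosses $\partial B$ only outwards. So the flow gives a $C^1$ diffeomorphism $\partial B\times R\to M\setminus\{p\}$. Let $\rho$ be the resulting time coordinate. The sets $B\cup\{\rho\le T\}$ are compact.

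By a partition of unity, choose a smooth vector field $X'$ on $M$ with three properties:

- it is the radial field $\sum x_i\partial_i$ of the chart near $p$;
- $X'f>0$ on $M\setminus\{p\}$;
- $X'\rho>0$ outside $\operatorname{int}B$.

These conditions are convex and can be met locally. Rescale $X'$ away from $p$ to make it complete, and let $\phi_T$ be its flow. Its backward orbits stay in compact sets, so they converge to $p$.

For large $T$, the expression $\phi_T(e^{-T}x)$ does not depend on $T$. It defines a smooth diffeomorphism $R^n\to M$ which carries the radial field to $X'$. We may therefore assume that

$$M=R^n,\qquad p=0,\qquad \langle x,\nabla f(x)\rangle>0\quad(x\ne0).$$

2. *A convex model.* Choose $\varepsilon\in(0,1)$ and $\mu>0$ such that the Hessian matrix of $f(\varepsilon x)$ is at least $2\mu I$ on $\mathbb B$. Apply Lemma 5.1 to $\beta_j(\vartheta)=f(j\vartheta)-f(\varepsilon\vartheta)$, and put

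$$F(x)=f(\varepsilon x)+E(x).$$

The Hessian matrix of $F$ is at least $2\mu I$. Also, for every unit vector $\vartheta$,

$$\lim_{r\to1}F(r\vartheta)=\lim_{s\to\infty}f(s\vartheta).$$

3. *The transformation.* The functions $r\mapsto F(r\vartheta)$ on $(0,1)$ and $s\mapsto f(s\vartheta)$ on $(0,\infty)$ have positive derivatives and the same range. Define

$$\Phi_0(r\vartheta)=s\vartheta,\qquad\text{where } f(s\vartheta)=F(r\vartheta),$$

and $\Phi_0(0)=0$. This is a bijection $\mathbb B\to R^n$. By the implicit function theorem, it is a local $C^2$ diffeomorphism away from the origin. Near the origin, $\Phi_0(x)=\varepsilon x$.

Thus $\Phi_0$ is a $C^2$ diffeomorphism with $f\circ\Phi_0=F$. Any smooth map $\Phi$ close enough to $\Phi_0$ in the strong $C^2$ topology is a diffeomorphism and satisfies (b). □

COROLLARY 5.1. *Let $f$ be a quasiconvex $C^2$ function on an open convex subset of $R^n$. If its only critical point $p$ is a nondegenerate local minimum, then (b) holds.*

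*Proof.* For $x\ne p$, quasiconvexity gives $f(x)>f(p)$. Hence it gives $df_x(y-x)\le0$ for all $y$ near $p$. Since $df_x\ne0$, it follows that $df_x(x-p)>0$. So the field $X(x)=x-p$ satisfies (a). □

REMARK 5.1. If $f$ is coercive, any smooth gradient-like field satisfies (a). But (a) also holds for $\sum_i x_i^2/(1+x_i^2)$, with the radial field. This function is bounded and nonconstant, so it is not geodesic convex for any complete metric. For $n\ge2$ it is not quasiconvex either.

## 6. Concluding Remarks

For $C^2$ functions, the only obstruction to a metric with $D^2f>0$ is the Hessian at the critical points. When the only critical point is a nondegenerate minimum, the only further obstruction to a uniquely geodesic structure is the absence of a globally convergent descent flow. If such a flow exists, a flat metric suffices.

The results are existence theorems and give no bound on the conditioning of the metric or of the transformation. Two questions are not settled here. One is whether Theorem 4.2 extends to noncompact critical sets. The other is to characterize the functions in Theorem 4.1 for which the metric can be chosen so that any two points are joined by at least one geodesic, without uniqueness.
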